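# A Short Proof that Noise-tolerant PAC Algorithms Yield Discriminant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to build a classifier is to process each label class separately, obtain a discriminant function for each, and compare their values. Goldberg showed that, given unlabeled data as well, this can be done in polynomial time for every concept class that is PAC learnable with uniform misclassification noise. In particular, every such class is learnable from positive and unlabeled examples.

We give a short proof of this theorem. Label instances 1 with probability 1/3, whatever their class, and add the right number of true positive examples. The result is an exact sample with noise rate 1/3. So neither the class prior nor the noise rate has to be approximated, and no coupling argument is needed. The only outside result we use is Hoeffding's inequality.

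**Keywords:** Computational learning theory, Classification noise, Positive and unlabeled examples

# 1 Introduction

We give a simpler proof of the general reduction in Goldberg's paper on discriminant-based learning [5, Theorem 1]. We first describe the problem and the earlier arguments, and then present the algorithm and its analysis.

## 1.1 Background and Motivation

Suppose a learner can sample from one label class and from the overall input distribution, and must learn to recognize that class. It can make up labels for the unlabeled data, regard the wrong ones as noise, and call a noise-tolerant algorithm.

The difficulty is that such an algorithm promises nothing unless both classes are mislabeled at the same rate. In the formulation of [5] it must also be told that rate. With made-up labels, both the balance between the classes and the resulting rate normally depend on the class prior, which is unknown and may be arbitrarily small. Our construction makes the rate a known constant. The prior then affects only a count, and every value of the count can be tried.

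## 1.2 Formal Definition of the Learning Framework

Let $\mathcal C$ be a class of functions from $X$ to $\{0,1\}$. The target $t\in\mathcal C$ and the distribution $D$ over $X$ are arbitrary and unknown, and $\epsilon,\delta\in(0,1)$.

**Notation.** For $\ell\in\{0,1\}$ put $p_\ell=\Pr_{x\sim D}(t(x)=\ell)$, and let $D_\ell$ be $D$ conditioned on $t(x)=\ell$. As in [5], we assume $p_\ell>0$. *Access* to a distribution means the ability to draw independent unlabeled instances from it at unit cost.

**Definition 1** *An algorithm $\mathcal A^\eta$ is* noise-tolerant *for $\mathcal C$ if there is a polynomial $T$ for which the following holds, for every $t\in\mathcal C$, every distribution $P$ over $X$, and every $\eta\in[0,\frac12)$. The algorithm receives $\epsilon,\delta,\eta$ and independent examples $(x,y)$, where $x\sim P$ and $\Pr(y\ne t(x)\mid x)=\eta$. It runs in time $T(\epsilon^{-1},\delta^{-1},(\frac12-\eta)^{-1})$, and with probability at least $1-\delta$ it returns $h:X\to\{0,1\}$ with $\Pr_{x\sim P}(h(x)\neq t(x))\le\epsilon$.*

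This is the noise model of Angluin and Laird [1], with the exact rate supplied to the learner. We follow the usual conventions. Dependence on the sizes of instances and of the target is suppressed, hypotheses can be evaluated in polynomial time, and algorithms may toss coins with rational biases.

**Definition 2** ([5]) *Run a single algorithm twice, once with access to $D$ and $D_1$ and once with access to $D$ and $D_0$, without telling it which class it has. Call the outputs $f_1,f_0:X\to\mathbb R$. Give $x$ the label $\ell$ for which $f_\ell(x)$ is larger, and count a tie as an error. The algorithm* PAC-learns via discriminant functions with access to $D$ *if it takes polynomial time and, with probability at least $1-\delta$, this classifier has error at most $\epsilon$ under $D$.*

Learning $t$ with access to just $D$ and $D_1$ is called POSEX learning, and was introduced by Denis [3].

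## 1.3 Related Work

Goldberg's proof [5] mixes examples from $D_\ell$, labeled 1, with randomly labeled examples from $D$. We borrow this kind of sample, and the distribution $\frac12(D+D_\ell)$, from him. He fixes the mixing proportion and tunes the bias of the random labels, which gives noise rate $p_\ell/(2p_\ell+1)$. He then searches a fine grid for $p_\ell$, uses a coupling to bound the effect of the remaining imbalance, and selects a hypothesis in two rounds of elimination. We instead fix the bias and tune the proportion.

A second route goes through class-dependent noise. Denis [3] relates POSEX learning to learning with constant-partition noise, and Ralaivola, Denis and Magnan [8] prove that the latter is equivalent to learning with uniform noise. On this route the work lies in that more general equivalence.

The shortest related argument we know is that of Blum and Mitchell [2, Lemma 1]. They equalize two unknown noise rates by flipping labels, try every possible number of flips, and test the resulting hypotheses. The idea of trying every value of a count is theirs. Their lemma does not give Goldberg's theorem as it stands, for two reasons. The equalized rate is still unknown, so it cannot be passed to an algorithm as in Definition 1. Also, the running time depends on the inverse of the smaller class prior. Neither issue arises in our construction, which does not pass through class-dependent noise rates at all.

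We select a hypothesis by minimizing its weight under $D$ plus twice its error under $D_\ell$. To the best of our knowledge this score is due to Letouzey, Denis and Gilleron [7, 4], who treat statistical query algorithms given a lower bound on the prior.

## 1.4 Summary of Results

Theorem 1 below has the hypotheses and the guarantee of [5, Theorem 1], with a simpler algorithm in place of the one named there. It covers both labels, needs no lower bound on $p_\ell$, and does not assume that $\mathcal C$ is closed under complement. The new step is the exact simulation at a fixed, known noise rate in Proposition 1. The algorithms for particular concept classes in [5, Section 3] are independent of this theorem, and we do not revisit them.

The reduction is also cheaper. If $m$ bounds the cost of one run of the noise-tolerant algorithm, we make $2m+2$ runs, which share $2m$ training examples. The reduction in [5] uses on the order of $m/\delta$ runs and $m^2/\delta$ training examples.

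# 2 Learning via Discriminant Functions with Access to $D$

The argument has two stages. Proposition 1 produces a short list that contains a good hypothesis, and Theorem 1 selects from the list.

Fix $\ell$, and let $c$ be the indicator function of $t^{-1}(\ell)$. Thus $c=t$ if $\ell=1$, and $c=1-t$ if $\ell=0$. Write
$$\mathrm{err}_P(h)=\Pr_{x\sim P}(h(x)\ne c(x)),\qquad M=\tfrac12(D+D_\ell).$$
Without knowing $\ell$ or $p_\ell$, the learner can generate two kinds of labeled example.

- A *sure* example is $(x,1)$ with $x\sim D_\ell$.
- A *blind* example is $(x,y)$ with $x\sim M$, where $y$ is an independent bit that equals 1 with probability $\frac13$.

> *Input $\alpha,\delta$. Let $m=\lceil T(1/\alpha,2/\delta,6)\rceil$, and let $\mathcal H$ be an empty list.*
>
> 1. *Draw $m$ sure examples and $m$ blind examples, independently.*
> 2. *For $k=0,\dots,m$:*
>    - (a) *Let $S_k$ consist of the first $k$ sure and the first $m-k$ blind examples, in uniformly random order.*
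>    - (b) *Run $\mathcal A^{1/3}$ on $S_k$, and append its output to $\mathcal H$.*
>    - (c) *Run $\mathcal A^{1/3}$ on $S_k$ with all labels reversed, and append the complement of its output to $\mathcal H$.*
>
> *Each run has parameters $\alpha,\delta/2$ and is stopped after $m$ steps. A run that produces no hypothesis is taken to output the constant 0.*

Figure 1: Building a list of hypotheses

**Proposition 1** *Let $\mathcal A^\eta$ be noise-tolerant for $\mathcal C$. With probability at least $1-\delta/2$, the list $\mathcal H$ of Figure 1 contains a hypothesis $h^*$ with*
$$\mathrm{err}_D(h^*)+\mathrm{err}_{D_\ell}(h^*)\le4\alpha.$$

***Proof.*** Put $q=\Pr_{x\sim M}(c(x)=1)$. Conditioning $M$ on $c(x)=1$ gives $D_\ell$, so $qD_\ell=cM$ as measures. Let $Q$ generate a blind example with probability $1/(1+q)$ and a sure example with probability $q/(1+q)$. Relative to the measure $M/(1+q)$ on $X$, the weight that $Q$ gives to $(x,y)$ is
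$$
\begin{array}{c|cc}
 & y=0 & y=1\\ \hline
c(x)=0 & 2/3 & 1/3\\
c(x)=1 & 2/3 & 1/3+1
\end{array}
$$
In each row the correct label has twice the weight of the wrong one. Hence $Q$ generates examples of $c$ with noise rate exactly $\frac13$. Each row sums to at least 1 and $q\le 1$, so the distribution $P$ of $x$ under $Q$ satisfies
$$P\ \ge\ \tfrac12M\ =\ \tfrac14(D+D_\ell).\tag{1}$$

Among $m$ independent draws from $Q$, the number of sure examples is binomial with parameters $m$ and $q/(1+q)$. Given that number, their positions are uniformly random. So if $K$ has this binomial distribution and is independent of the algorithm, then $S_K$ is distributed exactly as $m$ independent draws from $Q$.

In iteration $K$, therefore, $\mathcal A^{1/3}$ receives examples of $t$ from $P$ with noise rate $\frac13$. This happens in Step (b) if $\ell=1$, and in Step (c) if $\ell=0$. The algorithm performs every iteration, so with probability at least $1-\delta/2$ some $h^*\in\mathcal H$ has $\mathrm{err}_P(h^*)\le\alpha$. Now apply (1). $\square$

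> 1. *Obtain $\mathcal H$ from Figure 1 with $\alpha=\epsilon/10$. Let $N=\lceil5\alpha^{-2}\ln(4|\mathcal H|/\delta)\rceil$.*
> 2. *Draw fresh instances $x_1,\dots,x_N$ from $D$ and $x'_1,\dots,x'_N$ from $D_\ell$.*
> 3. *Output as $f_\ell$ a member of $\mathcal H$ that minimizes*
> $$\widehat s(h)=\frac1N\sum_{i=1}^N\Big(h(x_i)+2\big(1-h(x'_i)\big)\Big).$$

Figure 2: Selecting the discriminant function

**Theorem 1** *Let $\mathcal A^\eta$ be noise-tolerant for $\mathcal C$, and let $\ell\in\{0,1\}$. Given access to $D$ and $D_\ell$, the algorithm of Figure 2 runs in polynomial time. With probability at least $1-\delta$, its output satisfies*
$$\Pr_{x\sim D}(f_\ell(x)\ne t(x))\le\epsilon\ \text{ if }\ell=1,\qquad \Pr_{x\sim D}(f_\ell(x)\ne1-t(x))\le\epsilon\ \text{ if }\ell=0.$$

**Comment.** The case $\ell=1$ is POSEX learnability. The classifier of Definition 2 is correct wherever $f_1=t$ and $f_0=1-t$. Running the algorithm with $\epsilon/2$ and $\delta/2$ therefore learns $\mathcal C$ via discriminant functions with access to $D$.

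***Proof.*** For fixed $h$, the expectation of $\widehat s(h)$ is $s(h)=\Pr_{x\sim D}(h(x)=1)+2\,\mathrm{err}_{D_\ell}(h)$. Average the pointwise identity $h=c+(1-2c)|h-c|$ over $D$ to get
$$\Pr_{x\sim D}(h(x)=1)=p_\ell+\mathrm{err}_D(h)-2p_\ell\,\mathrm{err}_{D_\ell}(h).$$
Thus
$$s(h)-p_\ell=\mathrm{err}_D(h)+2(1-p_\ell)\,\mathrm{err}_{D_\ell}(h).\tag{2}$$

Hoeffding's inequality [6] says that an average of $N$ independent variables in $[0,3]$ differs from its mean by more than $\alpha$ with probability at most $2e^{-2N\alpha^2/9}$. For our $N$ this is at most $\delta/(2|\mathcal H|)$. Condition on $\mathcal H$ and take a union bound. With probability at least $1-\delta/2$, every $h\in\mathcal H$ has $|\widehat s(h)-s(h)|\le\alpha$.

With probability at least $1-\delta$, both this event and the event of Proposition 1 occur. Then (2), applied first to $f_\ell$ and then to $h^*$, gives
$$\mathrm{err}_D(f_\ell)\ \le\ s(f_\ell)-p_\ell\ \le\ s(h^*)-p_\ell+2\alpha\ \le\ 8\alpha+2\alpha\ =\ \epsilon.$$

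The algorithm makes $2m+2$ runs of at most $m$ steps each, and evaluates each resulting hypothesis on $2N$ instances. Both $m$ and $N$ are polynomially bounded, and neither depends on $p_\ell$. $\square$

**Comment.** Tolerance of any one fixed rational rate $\eta\in(0,\frac12)$ is enough. Give blind examples the label 1 with probability $\eta$. In the definition of $Q$, mix blind and sure examples in the ratio $1:rq$, where $r=(1-2\eta)/\eta$. Relative to $M/(1+rq)$, the rows of the table become
$$(1-\eta,\ \eta)\qquad\text{and}\qquad\big(1-\eta,\ (1-\eta)^2/\eta\big).$$
Both rows have noise rate $\eta$, and $P\ge M/(1+r)\ge\eta M$. So Proposition 1 holds if we run $\mathcal A^\eta$ with accuracy $2\eta\alpha$ and let $m$ be the corresponding time bound. The selection step is unchanged.

# 3 Conclusion and Open Problems

A source with uniform noise at a prescribed rate can be written as a mixture of two sources that the learner can sample. The unknown prior appears only in the mixing weight. Goldberg's theorem follows by trying each possible composition of the sample and minimizing one score.

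The proof uses unlabeled data from $D$ in both stages. It therefore does not address the main question posed in [5], which is whether every PAC learnable class can be learned via discriminant functions without access to $D$. It would also be interesting to know how few calls to the noise-tolerant algorithm a black-box reduction can make.
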